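# Two-step MIR cuts and arbitrary group cuts share a sharp threshold in a random tableau model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask whether two-step MIR inequalities suffice to detect violated group cuts after a round of MIR tableau cuts. We answer this for a random tableau with $m$ rows, $m$ nonbasic variables, right-hand sides $b\le 1/2$, independent uniform coefficients, and reduced costs equal to 1 up to a vanishing Gaussian perturbation. Each nonbasic variable is continuous with probability $\theta$. Let $\theta^*=\sqrt{\pi(4-b)\log m/(6bm)}$ and fix $\epsilon>0$. With probability tending to 1, the LP solution after the round satisfies every single-row group cut if $\theta\ge(1+\epsilon)\theta^*$, and it violates a two-step MIR cut if $\theta\le(1-\epsilon)\theta^*$. Scaled MIR cuts do not have this property: with probability tending to 1, none is violated when $\theta\ge0.76\,\theta^*$. The proof ranks group cuts by an index whose supremum is approached by two-step MIR functions.

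**Keywords:** integer programming, mixed integer rounding, group cuts, random linear programs

## 1 Introduction

A simplex tableau row whose basic variable is required to be integral defines the set

$$W=\Big\{z\in Z,\ x\in R^m_+\ :\ z+\sum_j a_jx_j=b,\quad x_j\in Z \text{ for } j\in I\Big\}. \tag{1}$$

Let $J$ index the continuous variables. When $b$ is fractional we may assume $0<b\le1/2$, after shifting $z$ and possibly negating the row.

Call $g:R\to[0,1]$ a *group function* if it has period 1, is subadditive, satisfies $g(0)=0$ and $g(a)+g(b-a)=1$, and has finite slopes $g^\pm=\lim_{t\downarrow0}g(\pm t)/t$. Put $\bar g(a)=g^+\max\{a,0\}+g^-\max\{-a,0\}$. Subadditivity implies that $g\le\bar g$ and that $g$ is Lipschitz. Gomory and Johnson [12] showed that the *group cut*

$$\sum_{j\in I}g(a_j)x_j+\sum_{j\in J}\bar g(a_j)x_j\ge1 \tag{2}$$

is valid for $W$. Every nontrivial facet of a master cyclic group polyhedron with right-hand side $b$ gives a group function by interpolation. We use three special cases.

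- The *MIR function* $f$ equals $a/b$ on $[0,b]$ and $-a/(1-b)$ on $[b-1,0]$. It gives the Gomory mixed integer cut.
- A *scaled MIR cut* [6] is the MIR cut of the row multiplied by an integer $n\ge2$ with $nb\notin Z$.
- The *two-step MIR inequality* of Dash and Günlük [8] with parameter $\alpha\in(b/2,b)$ takes the form (2) once $z$ is eliminated. Its function $g^\alpha$ equals $f$ on $[b-1,0]$ and has slope $-1/(1-b)$ on $[b-\alpha,\alpha]$. On $[0,b-\alpha]$ and $[\alpha,b]$ it has a common positive slope, determined by $g^\alpha(b)=1$.

Dash, Günlük and Goycoolea [10] added one round of MIR tableau cuts to benchmark problems and examined the new LP solution. They list 30 problems on which two-step MIR cuts gave no further improvement. Up to small tolerances, only four of these had a violated group cut of any kind. Dash and Günlük [9] and Fischetti and Saturni [11] report related experiments on the strength of MIR cuts.

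These experiments suggest a question about two-step MIR cuts themselves. *If some group cut is still violated after a round of MIR cuts, should we expect a two-step MIR cut to be violated?* Earlier theoretical comparisons measure cuts by the volume they remove [1] or by average approximation factors [2]. They do not determine which cuts are violated at the solution obtained after the round. The difficulty is that this solution depends on the rows from which the cuts are derived.

We state our answer below. Section 2 defines an index for group functions and finds its supremum. Section 3 describes the LP solution, and Section 4 controls its dependence on each row. In Section 5 we use the index to decide which cuts are violated.

### 1.1 A random tableau

Fix $b\in(0,1/2]$ and consider $m$ rows $z_k+\sum_{j=1}^m a_{kj}x_j=b$. The following data are all independent.

- Each $a_{kj}$ is uniform on $[b-1,b]$.
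- Each reduced cost $d_j$ is Gaussian with mean 1 and standard deviation $\sigma=m^{-3/5}$.
- Each $j$ belongs to $J$ with probability $\theta=\theta(m)$.

The coefficient of an integer variable can always be reduced to $[b-1,b]$. Giving continuous variables the same distribution means that the LP favors neither type. Indeed, $\bar f=f$ on $[b-1,b]$, so one round of MIR cuts gives

$$\min\Big\{d\cdot x\ :\ \sum_j f(a_{kj})x_j\ge1\ \ (k=1,\dots,m),\quad x\ge0\Big\}, \tag{3}$$

whatever $J$ is. We write *w.h.p.* for "with probability tending to 1 as $m\to\infty$". Since $d$ has a density and is positive w.h.p., (3) has a unique optimal solution $x^*$ w.h.p.

**Theorem 1** *In this model, fix $\epsilon\in(0,1)$ and let*

$$\theta^*=\sqrt{\frac{\pi(4-b)}{6b}\cdot\frac{\log m}{m}}.$$

*a. If $\theta\ge(1+\epsilon)\theta^*$, then w.h.p. $x^*$ satisfies every group cut from every row.*

*b. There is an $\alpha\in(b/2,b)$, depending only on $b$ and $\epsilon$, such that if $\theta\le(1-\epsilon)\theta^*$, then w.h.p. $x^*$ violates the two-step MIR cut with parameter $\alpha$ from some row.*

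*c. If $\theta\ge(1+\epsilon)\sqrt{4b/(4-b)}\;\theta^*$, then w.h.p. $x^*$ satisfies every scaled MIR cut from every row.*

The square root in part c is at most $\sqrt{4/7}<0.76$. There is therefore a range of $\theta$ in which all scaled MIR cuts together leave the bound unchanged, while a single two-step MIR cut per row improves it.

## 2 An index for group functions

For functions on $[b-1,b]$, the symbols $E$, $\mathrm{sd}$ and $\mathrm{Cov}$ refer to a uniform argument $a$, and $\mathrm{TV}$ denotes total variation. We say that $a$ lies on side $+$ or side $-$ according to its sign. The sides have probabilities $p_+=b$ and $p_-=1-b$. The value $y=f(a)$ is uniform on $[0,1]$ and independent of the side. We write $u=y-1/2$.

For a group function $g\ne f$, define

$$T(g)=b^2g^++(1-b)^2g^--1,\qquad c(g)=\max\{0,12\,\mathrm{Cov}(g,f)\},$$

$$\mathrm{ind}(g)=\frac{\mathrm{sd}\big(g-c(g)f\big)}{T(g)}.$$

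The numerator measures the fluctuation in the cut that the MIR inequality does not control. The denominator measures how much the cut raises the coefficients of continuous variables.

**Lemma 2** *Let $g\neq f$ be a group function and $T=T(g)$. Then $T>0$, $Eg=1/2$, $E(\bar g-g)=T/2$, and*

$$\mathrm{TV}(\bar g-g)\le T/b,\qquad \mathrm{TV}(g-f)\le 2T/b,\qquad 1-T/2\le12\,\mathrm{Cov}(g,f)\le1+T.$$

**Proof.** We use the conversion of group functions into dual-feasible functions; see Köppe and Wang [14]. Put $t_\pm=p_\pm g^\pm-1$, so that $T=p_+t_++p_-t_-$.

By subadditivity, $(1+t_\pm)y-g(\pm p_\pm y)$ is nondecreasing on $[0,1]$. It vanishes at 0, and its values at $y$ and $1-y$ sum to $t_\pm$. Hence $t_\pm\ge0$, and on side $\pm$ we have

$$\bar g-g=t_\pm\,\phi_\pm(y),\qquad f-g=t_\pm\big(\phi_\pm(y)-y\big). \tag{4}$$

Here $\phi_\pm$ is continuous and nondecreasing, $\phi_\pm(0)=0$, and $\phi_\pm(y)+\phi_\pm(1-y)=1$. This proves every claim except the last.

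For $r\in[0,1/2]$, let $\psi_r(y)$ equal $1/2$ when $|u|\le r$, equal 0 when $u<-r$, and equal 1 when $u>r$. Each $\phi_\pm$ is a mixture of the functions $\psi_r$. For $h_r=\psi_r-y$, integration gives

$$\int_0^1h_r^2\,dy=\frac1{12}-r\Big(\frac12-r\Big),\qquad \int_0^1h_r\,u\,dy=\frac1{24}-\frac{r^2}2. \tag{5}$$

The second integral lies in $[-1/12,1/24]$, so the last claim follows from (4). ∎

We next show that two-step MIR functions approach the largest possible index. Put

$$\kappa=\sqrt{\frac{4-b}{48b}}.$$

**Lemma 3** *a. Every group function $g\ne f$ has $\mathrm{ind}(g)\le\kappa$.*

*b. Let $\alpha=(1+\eta)b/2$ with $0<\eta<1$. Then $\mathrm{Cov}(g^\alpha,f)>0$ and*

$$\mathrm{ind}(g^\alpha)=(1-\eta)\sqrt{\frac{4-b(1+\eta)^2}{48b}},$$

*which tends to $\kappa$ as $\eta\to0$.*

*c. The scaled MIR function with multiplier $n\ge2$ has index at most $1/((n-1)\sqrt{12})$.*

**Proof.** If $\mathrm{Cov}(g,f)<0$, then $T(g)>2$ by Lemma 2. As $\mathrm{sd}(g)\le1/2$, the index is below $1/4<\kappa$.

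Otherwise the numerator of the index is $\|f-g\|_\perp$, where $\|F\|_\perp=\min_{c\in R}\mathrm{sd}(F-cf)$ is a seminorm. Let $H$ equal $h_r(y)$ on a side of probability $p$, and zero on the other side. By (5),

$$\|H\|_\perp^2=p\int h_r^2-12p^2\Big(\int h_ru\Big)^2=\frac p{12}-\frac{p^2}{48}-pr\Big[\frac12-r-p\Big(\frac r2-3r^3\Big)\Big].$$

The bracket is affine in $p$. It is nonnegative at $p=0$, and at $p=1$ it is at least $1/2-1/\sqrt6>0$. Since $p\ge b$, we get $\|H\|_\perp\le\kappa p$. Now (4) and the triangle inequality give $\|f-g\|_\perp\le\kappa T(g)$, proving part a.

For $g^\alpha$ we have $t_-=0$ and $t_+=\eta/((1-\eta)(1-b))$. The function $\phi_+$ rises linearly from 0 to 1 on $[(1-\eta)/2,(1+\eta)/2]$. Thus $h=\phi_+-y$ satisfies $\int h^2=(1-\eta)^2/12$ and $\int hu=(1-\eta^2)/24$. It follows that

$$12\,\mathrm{Cov}(g^\alpha,f)=1-\frac{b\eta(1+\eta)}{2(1-b)}>0,\qquad \mathrm{ind}(g^\alpha)^2=\frac1b\int h^2-12\Big(\int hu\Big)^2,$$

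which proves part b.

A scaled MIR function has standard deviation $1/\sqrt{12}$, and this bounds the numerator of its index. With $\beta=nb-\lfloor nb\rfloor$, the Cauchy–Schwarz inequality gives

$$T=n\Big(\frac{b^2}\beta+\frac{(1-b)^2}{1-\beta}\Big)-1\ge n-1.\qquad∎$$

**Example 4** *Let $b=1/2$, so that $\kappa\approx0.382$. The two-step MIR functions with $\alpha=0.3$ and $\alpha=0.26$ have indices of about $0.296$ and $0.364$. Scaled MIR cuts need $n\ge3$, so their indices are below $0.145$.*

## 3 The solution after one round of MIR cuts

Let $Y=(f(a_{kj}))$, and let $U$ be obtained by subtracting $1/2$ from every entry. We write $Y_k$ and $U_k$ for their rows. The dual of (3) is $\max\{\|\lambda\|_1:Y^T\lambda\le d,\ \lambda\ge0\}$. Put

$$\delta=m^{-11/20},\qquad \ell=\log^7m.$$

With unit costs, (3) is a random matrix game. Cosson and Massoulié [7] analyze Gaussian games using Gordon's inequality, as we do in Section 3.2; see also Zhou [21] on random matrix games. The estimates in this section adapt known methods to our setting.

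We use the Hoeffding, Bernstein, bounded difference, symmetrization and contraction inequalities as given in [4]. We also use *Lipschitz concentration*: a $K$-Lipschitz function of the entries of $U$ differs from its mean by more than $t$ with probability at most $2e^{-t^2/K^2}$.

### 3.1 Bounding the coordinates

For a bounded set $K\subset R^m$, let $w(K)=E\sup_{x\in K}U_1\cdot x$, with $w(\emptyset)=0$. The first lemma is an instance of Mendelson's small-ball method [16].

**Lemma 5** *Let $m$ be large, and let $K$ be a fixed bounded set of vectors of Euclidean norm at least 1, with $w(K)\le\sqrt L/\log m$. With probability at least $1-e^{-c_0L}$, every $x\in K$ has $U_l\cdot x\le-1/64$ for some $l\le L$. Here $c_0>0$ is an absolute constant.*

**Proof.** Let $\chi(s)=\min\{\max\{-s,0\},1\}$. For a unit vector $x$, the variable $S=U_1\cdot x$ is symmetric, with $ES^2=1/12$ and $ES^4\le1/48$. Since $\min\{|s|,1\}\ge s^2-s^4$, we have $E\chi(S)\ge1/32$. This remains true for longer vectors.

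Let $D=\sup_{x\in K}\sum_{l\le L}\big(E\chi(U_l\cdot x)-\chi(U_l\cdot x)\big)$ and $V=\sum_{l\le L}U_l$. Symmetrization and contraction give $ED\le2E\sup_KV\cdot x$.

The coordinates of $V$ are independent and symmetric. Let $\varepsilon$ be a vector of independent random signs. Contraction gives $E\sup_KV\cdot x\le E\|V\|_\infty\,E\sup_K\varepsilon\cdot x$, and Jensen's inequality gives $E\sup_K\varepsilon\cdot x\le4w(K)$. As $E\|V\|_\infty=O(\sqrt{L\log m})$, we obtain $ED=o(L)$.

By bounded differences, $D\le L/64$ with the stated probability. In that case $\sum_l\chi(U_l\cdot x)\ge L/64$ for all $x\in K$. ∎

The next proof compares one coordinate with a small group of others, in the manner of Rudelson and Vershynin [18].

**Lemma 6** *W.h.p., $\max_j|d_j-1|\le\sigma\log m$, the solution $x^*$ is unique, and every optimal primal or dual solution $v$ satisfies*

$$\big|\,\|v\|_1/2-1\big|\le\delta,\qquad \|v\|_\infty\le\ell/m. \tag{6}$$

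**Proof.** Only (6) needs proof. Apply Lemma 5, with $L=m$, to the unit vectors with $\|x\|_1\le\sqrt m/\log m$. It shows that w.h.p., for $M=U$ and for $M=-U^T$,

$$\min_k(Mv)_k\ge-\|v\|_1\sqrt{\log m/m}\quad\text{implies}\quad\|v\|_2\le\|v\|_1\log m/\sqrt m. \tag{7}$$

Let $\omega=\max_p\min_qq^TUp$, taken over probability vectors. The uniform strategies and Hoeffding's inequality give $|\omega|\le\sqrt{\log m/m}$ w.h.p. By (7), $\omega$ then equals the value $\omega'$ of the game restricted to strategies of Euclidean norm at most $\log m/\sqrt m$.

The minimax theorem gives $\omega'(-U^T)=-\omega'(U)$, so $E\omega'=0$. Also, $\omega'$ is $(\log^2m/m)$-Lipschitz. Hence $|\omega|\le\log^3m/m$ w.h.p.

With unit costs, (3) has value $1/(1/2+\omega)$. With costs $d$, its value and $\|x^*\|_1$ are therefore both $2+O(\sigma\log m)$. This proves the first part of (6). By (7), all optimal primal and dual solutions lie w.h.p. in

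$$\mathcal G=\{v\ge0:\ |\,\|v\|_1/2-1|\le\delta,\ \ \|v\|_2\le3\log m/\sqrt m\}.$$

We now bound the coordinates of a dual optimum $\lambda$. Let $L=\lceil9\log^6m\rceil$ and $w_0=3\log^2m/\sqrt m$. Fix a row $k$ and a set $S$ of $L$ rows containing it. Condition on $d$ and on the rows outside $S$, and put

$$K_t=\{x\in\mathcal G:\ d\cdot x\le t,\ \ Y_l\cdot x\ge1\text{ for }l\notin S\},\qquad t_0=\sup\{t:w(K_t)\le w_0\}.$$

The set $K^-=\bigcup_{t<t_0}K_t$ has $w(K^-)\le w_0$. If $t_0<\infty$, then compactness gives $w(K_{t_0})\ge w_0$, and we let $\xi$ maximize $U_k\cdot x$ over $K_{t_0}$. Outside an event of probability $e^{-\Omega(\log^2m)}$, the following hold.

- Every point of $K^-$ violates a row in $S$. This is Lemma 5 for $\sqrt mK^-$, together with $\delta=o(m^{-1/2})$.
- If $t_0<\infty$, then $U_k\cdot\xi\ge w_0/2$, by Lipschitz concentration.
- If $t_0<\infty$, then $|U_l\cdot\xi|\le w_0$ for $l\in S\setminus\{k\}$, because these rows are independent of $\xi$.

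When $x^*\in\mathcal G$, the first statement gives $t_0\le d\cdot x^*$. By duality,

$$0\ge d\cdot\xi-d\cdot x^*\ge\sum_{l\in S}\lambda_l(Y_l\cdot\xi-1)\ge\Big(\frac{w_0}2-\delta\Big)\lambda_k-(w_0+\delta)\sum_{l\in S\setminus\{k\}}\lambda_l.$$

So $\lambda_k\le3\sum_{l\in S\setminus\{k\}}\lambda_l$. For each $k$, apply this to $\lfloor(m-1)/(L-1)\rfloor$ sets that meet only in $k$. A union bound and $\|\lambda\|_1\le3$ give $\|\lambda\|_\infty=O(L/m)\le\ell/m$.

To bound $x^*$, exchange the primal and the dual. Now $S$ is a set of columns, and $K_t$ consists of the points $\xi\in\mathcal G$ that satisfy the other dual constraints and $-\|\xi\|_1\le t$. The slack of dual constraint $j$ at $\xi$ is within $2\delta$ of $(-U^T\xi)_j$. The slacks, weighted by $x^*$, sum to at most $d\cdot x^*-\|\xi\|_1$. The same argument applies with $2\delta$ in place of $\delta$. ∎

### 3.2 The Euclidean norm

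Let $B$ consist of the last $\lceil m/\log m\rceil$ rows. Let $N$ be the set of $x\ge0$ that satisfy (6) and the MIR cuts of the rows outside $B$. It is convex and contains $x^*$ w.h.p. When $N\neq\emptyset$, let $\hat x$ be its point of least Euclidean norm. Notice that $\hat x$ is independent of the rows in $B$.

**Lemma 7** *W.h.p., every $x\in N$ has $\|x\|_2=(2+o(1))\sqrt{\pi/m}$, and $\|x^*-\hat x\|_2=o(m^{-1/2})$.*

**Proof.** The second claim follows from the first by convexity and the parallelogram law.

Fix $\epsilon>0$. Call a vector *flat* if it is a nonnegative unit vector with entries at most $\ell/\sqrt m$. Let $D$ be the set of flat vectors indexed by the rows outside $B$. Let $A$ be the set of flat $x\in R^m$ with $|\,\|x\|_1-\sqrt{m/\pi}\,|\ge\epsilon\sqrt m$; we may assume that it is nonempty. Put

$$\Phi(M)=\min_{x\in A}\max_{q\in D}q^TMx.$$

For a standard Gaussian matrix $M_0$ and standard Gaussian vectors $\gamma,\gamma'$, Gordon's inequality [13] states that

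$$E\Phi(M_0)\ge E\max_{q\in D}\gamma'\cdot q-E\max_{x\in A}\gamma\cdot x.$$

The normalized positive part of $\gamma'$ lies in $D$ w.h.p., so the first term is at least $(1-o(1))\sqrt{m/2}$.

Let $\gamma_+$ be the positive part of $\gamma$, and let $\tilde\gamma=\gamma_+/\|\gamma_+\|_2$. W.h.p., $\|\gamma_+\|_2\sim\sqrt{m/2}$ and $\|\tilde\gamma\|_1\sim\sqrt{m/\pi}$. Every $x\in A$ then has $\|x-\tilde\gamma\|_2\ge\epsilon-o(1)$, and so

$$\gamma\cdot x\le\gamma_+\cdot x\le(1-\epsilon^2/2+o(1))\sqrt{m/2}.$$

The exceptional events contribute $o(\sqrt m)$ to the expectations. Thus $E\Phi(M_0)\ge\epsilon^2\sqrt m/3$ for large $m$.

We pass to uniform entries by Lindeberg's method, as in [17]. Replace $A$ and $D$ by $1/m$-nets of size at most $(3m)^m$, and replace $\Phi$ by

$$-\frac1\beta\log\sum_x\Big(\sum_qe^{\beta q^TMx}\Big)^{-1},\qquad\beta=m^{3/5}.$$

For centered entries of variance 1, this changes $E\Phi$ by $O(1+m\log m/\beta)=o(\sqrt m)$. The third derivative of the new function in any entry is $O(\beta^2(\ell^2/m)^3)$.

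Exchanging one entry for another with the same first two moments and bounded third moment changes the expectation by at most a constant times this bound [5]. Summing over at most $m^2$ entries gives

$$E\Phi(-\sqrt{12}\,U')=E\Phi(M_0)+o(\sqrt m),$$

where $U'$ is $U$ without the rows in $B$. By Lipschitz concentration, $\Phi(-\sqrt{12}\,U')\ge\epsilon^2\sqrt m/4$ w.h.p.

If $x\in N$, then $\tilde x=x/\|x\|_2$ is flat, and $-q^TU'\tilde x\le\delta m=o(\sqrt m)$ for all $q\in D$. Hence $\tilde x\notin A$. Since $\epsilon$ is arbitrary and $\|x\|_1=2+o(1)$, the first claim follows. ∎

## 4 Tableau rows at the optimal solution

Let $s_k=Y_k\cdot x^*-1$. We call row $k$ *tight* if $s_k=0$ and *slack* otherwise.

### 4.1 A single row

A tight row helps to determine $x^*$, so we cannot treat it as independent of $x^*$. We show that, to first order, this dependence affects only functions that are correlated with $f$. The proof uses a change of variables of the kind found in smoothed analysis [20]. The notation $\tilde O$ hides powers of $\log m$.

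We need three facts. The constants $c_1,C_1>0$ in them are absolute.

- **(F1)** A log-concave density on $R$ with standard deviation $s$ is at least $c_1/s$ at its mean [15].
- **(F2)** If independent variables $u_j$ have densities bounded by $K$, then $\sum_jx_ju_j$ has density at most $\sqrt2K/\|x\|_2$ [19].
- **(F3)** Under a log-concave probability measure, the $L^q$ norm of a linear function is at most $C_1q$ times its $L^2$ norm, for $q\ge2$ [3].

**Lemma 8** *Fix constants $C,v,t>0$. Let $F$ be measurable, with $|F|\le C$ and $EF=0$. Let $\xi\in R^m$ be a function of $x^*$ and of the rows other than $k$, and put $S=\sum_j\xi_jF(a_{kj})$. Consider the event that the conclusions of Lemma 6 hold and*

$$\|\xi\|_\infty\le\ell/m,\qquad \mathrm{sd}(F)\,\|\xi\|_2\le v/\sqrt m,\qquad |S|\ge tv\sqrt{2\log m/m}.$$

*The probability that it occurs with row $k$ slack is at most $m^{-t^2+o(1)}$. If $\mathrm{Cov}(F,f)=0$, the same holds with row $k$ tight. The $o(1)$ is uniform in $k$, $F$ and $\xi$.*

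**Proof.** Put $\zeta=\pm t\sqrt{2m\log m}/v$. For a fixed $\xi$ satisfying the two norm bounds, $|\zeta\xi_j|=\tilde O(m^{-1/2})$. For independent uniform coefficients, a Taylor expansion therefore gives

$$Ee^{\zeta S}\le(1+o(1))\,m^{t^2}. \tag{8}$$

If row $k$ is slack, then $x^*$ is the unique optimum of the LP without row $k$. That optimum is independent of row $k$, so (8) and Markov's inequality prove the first claim.

For the tight case, condition on the other rows. Let $Q=\{x\ge0:Y_l\cdot x\ge1,\ l\ne k\}$, and write $y=Y_k$ and $u=U_k$. Almost surely no vertex of $Q$ satisfies $y\cdot x=1$. So $x^*$ lies in the relative interior of an edge of $Q$, whose unit direction $e$ has $y\cdot e\ne0$.

Optimality of this point is equivalent to

$$d=d'+\lambda y,$$

where $\lambda\ge0$ and $d'\cdot x$ is minimized over $Q$ along the whole edge. The cone of such vectors $d'$ lies in $e^\perp$ and does not depend on $y$. The number $\lambda=d\cdot e/y\cdot e$ is the dual value of row $k$.

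For fixed $y$, the map $(d',\lambda)\mapsto d$ has Jacobian $|y\cdot e|$. The position of $x^*$ along the edge, viewed as a function of $y$, has gradient $-x^*/(y\cdot e)$. Condition now on the edge and on $x^*$, $\lambda$ and $d'$; this fixes $\xi$. By the coarea formula, $y$ has a density on $\{y\in[0,1]^m:y\cdot x^*=1\}$ proportional to

$$(y\cdot e)^2\prod_j\exp\Big(-\frac{(d'_j+\lambda y_j-1)^2}{2\sigma^2}\Big). \tag{9}$$

The sides of the coefficients remain independent of $y$, with their original distribution.

By Lemma 6, we need only consider values for which $x^*$ satisfies (6), $\lambda\le\ell/m$, and $|d_j'-1|\le2\sigma\log m$. The $j$th factor of the product in (9) is then proportional to $\exp(\tau_ju_j-\nu u_j^2)$, where

$$\tau_j=\tilde O(m^{-2/5}),\qquad 0\le\nu=\tilde O(m^{-4/5}). \tag{10}$$

Let $\mu$ be the product distribution for the row with these factors, including the independent sides. The hyperplane has the equation $u\cdot x^*=\rho$, with $|\rho|\le\delta$.

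Replacing $\tau$ by $\tau+sx^*$ does not change the distribution on the hyperplane. At $s=0$ the mean of $u\cdot x^*$ is $\tilde O(m^{-2/5})$. Its derivative in $s$ is $\Omega(\|x^*\|_2^2)=\Omega(1/m)$ as long as the tilts are bounded. Some $s=\tilde O(m^{3/5})$ therefore makes the mean equal to $\rho$, and this choice preserves (10). We use it from now on.

Under $\mu$, the $j$th coefficient has density $1+\tau_ju_j+\tilde O(m^{-4/5})$. Since $EF=0$ and $\mathrm{Cov}(F,f)=0$,

$$E_\mu F(a_{kj})=\tilde O(m^{-4/5}),\qquad E_\mu F(a_{kj})^2=EF^2+\tilde O(m^{-2/5}).$$

The means contribute only $\tilde O(m^{-3/10})$ to $\log E_\mu e^{\zeta S}$, so (8) also holds under $\mu$.

Let $p_0$ be the density of $u\cdot x^*$ under $\mu$. Let $p_\zeta$ be its density after tilting $\mu$ by $e^{\zeta S}$. Both are continuous, and

$$E_\mu\big[e^{\zeta S}\mid u\cdot x^*=\rho\big]=\frac{p_\zeta(\rho)}{p_0(\rho)}\,E_\mu e^{\zeta S}.$$

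Under the tilted measure the $u_j$ are independent, with densities at most 2. By (F1) and (F2), the ratio is $O(1)$. Hence the required deviation of $S$ has probability $P=O(m^{-t^2})$ under $\mu$ conditioned on the hyperplane.

It remains to include the factor $(y\cdot e)^2$ in (9). Without it, the distribution of $y$ is log-concave. By Hölder's inequality and (F3), including it raises the probability to at most $O(q^2)P^{1-1/q}$. Take $q=\log m$. ∎

### 4.2 All rows and all functions

Define

$$\Gamma=\sqrt{\frac{8\pi\log m}{m}},\qquad Z_k(F)=\sum_jx_j^*\big(F(a_{kj})-EF\big).$$

We work on the event that the conclusions of Lemmas 6 and 7 hold. There, $\Gamma\sim\|x^*\|_2\sqrt{2\log m}$, and

$$|Z_k(f)-s_k|\le\delta=o(\Gamma). \tag{11}$$

**Lemma 9** *Fix $\epsilon>0$ and suppose $\theta=O(\Gamma)$. W.h.p., for every row $k$ and every Lipschitz $F$ with $F(0)=0$,*

$$|Z_k(F)|\le\Gamma\big(\mathrm{sd}(F)+\epsilon\,\mathrm{TV}(F)\big),\qquad \Big|\sum_{j\in J}x_j^*F(a_{kj})-2\theta\,EF\Big|\le\epsilon\,\Gamma\,\mathrm{TV}(F).$$

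**Proof.** First consider one function $F$, bounded by a constant, with $\mathrm{sd}(F)\le v_0$ for a constant $v_0$. Apply Lemma 8 with $\xi=x^*$. For a slack row, use the function $F-EF$. For a tight row, also subtract its projection on $f-1/2$. This does not increase the standard deviation, and by (11) it changes $Z_k$ by $o(\Gamma)$. On our event we obtain

$$\Pr\big(|Z_k(F)|\ge tv_0\Gamma\big)\le m^{-t^2+o(1)}. \tag{12}$$

Divide $[b-1,b]$ into $M$ equal cells, where $M$ is a large constant, and let $\Pi$ average a function over each cell. The mean-zero functions that are constant on cells form a space of dimension $M-1$. Apply (12), with $t=1+1/M$, to a sufficiently fine finite net of its unit sphere. A union bound over the net and the rows gives, w.h.p.,

$$|Z_k(\Pi F)|\le(1+2/M)\,\Gamma\,\mathrm{sd}(F)\quad\text{for all }k\text{ and }F. \tag{13}$$

Next put $R_s=\mathbf 1_{[s,b]}-\Pi\mathbf 1_{[s,b]}$. This function has mean zero and standard deviation at most $M^{-1/2}$. Apply (12), with $t=2$, to all $s$ in a grid of spacing $1/(Mm)$.

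If $s$ lies between consecutive grid points $s'<s''$, then $R_{s''}-1/m\le R_s\le R_{s'}+1/m$. Since $x^*\ge0$, w.h.p. $|Z_k(R_s)|\le3\Gamma/\sqrt M$ for all $k$ and $s$. As $F-\Pi F=\int F'(s)R_s\,ds$, we get

$$|Z_k(F-\Pi F)|\le3\Gamma\,\mathrm{TV}(F)/\sqrt M.$$

Together with (13) and $\mathrm{sd}(F)\le\mathrm{TV}(F)$, this proves the first claim.

By (13), in every row the coefficients in each cell have total $x^*$-weight $2/M+o(1)$. The set $J$ is independent of the tableau and of $x^*$, and $\|x^*\|_\infty\le\ell/m$. By Bernstein's inequality, w.h.p. the part of this weight in $J$ is $2\theta/M+o(\Gamma)$, for every row and every cell. The oscillations of $F$ on the cells sum to at most $\mathrm{TV}(F)$, and $\sup|F|\le\mathrm{TV}(F)$. Taking $M$ large proves the second claim. ∎

## 5 Violated group cuts

We can now relate the index to violation.

**Theorem 10** *In the model of Section 1.1, fix $\epsilon>0$.*

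*a. Fix $\iota\ge0$. If $\theta\ge(\iota+\epsilon)\Gamma$, then w.h.p. $x^*$ satisfies, in every row, the cut of every group function of index at most $\iota$.*

*b. Fix a group function $g\ne f$ with $\mathrm{Cov}(g,f)\ge0$. If $0\le\theta\le(\mathrm{ind}(g)-\epsilon)\Gamma$, then w.h.p. $x^*$ violates the cut of $g$ in some row.*

**Proof.** Enlarging $J$ leaves $x^*$ unchanged, and it can only increase the left-hand side of (2). So in part a we may assume $\theta=(\iota+\epsilon)\Gamma$, and Lemma 9 applies in both parts.

For a group function $g\ne f$, write $T=T(g)$, $c=c(g)$ and $G=g-cf$. Lemma 2 gives $|1-c|\le T$ and $\mathrm{TV}(G)\le4T/b$. The slack of the cut from row $k$ at $x^*$ is

$$\Delta_k(g)=s_k+Z_k(g-f)+\sum_{j\in J}x^*_j\,(\bar g-g)(a_{kj}).$$

Since $g-f=G-(1-c)f$, Lemmas 2 and 9 and (11) show that w.h.p.

$$\Delta_k(g)=c\,s_k+Z_k(G)+\theta T+o(\Gamma T), \tag{14}$$

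uniformly in $k$ and $g$. Now $cs_k\ge0$, and Lemma 9 gives $Z_k(G)\ge-\Gamma T(\mathrm{ind}(g)+o(1))$. This proves part a.

In part b we have $\mathrm{Cov}(G,f)=0$ and $\mathrm{sd}(G)>0$. Condition on the rows outside $B$, which determine $\hat x$. For $k\in B$ define

$$X_k=\frac{\sum_j\hat x_j\big(G(a_{kj})-EG\big)}{\|\hat x\|_2\,\mathrm{sd}(G)},\qquad X_k'=\frac{\sqrt{12}\;U_k\cdot\hat x}{\|\hat x\|_2}.$$

The pairs $(X_k,X'_k)$ are independent. Each has identity covariance matrix and is a sum of $m$ independent centered terms of size $\tilde O(m^{-1/2})$. So for $\zeta,\zeta'=O(\sqrt{\log m})$,

$$\log Ee^{\zeta X_k+\zeta'X_k'}=(\zeta^2+\zeta'^2)/2+o(1).$$

Fix $\eta\in(0,1)$. By the Gärtner–Ellis theorem, the event

$$X_k<-(1-\eta)\sqrt{2\log m},\qquad X_k'<-\eta\sqrt{2\log m} \tag{15}$$

has probability $m^{-(1-\eta)^2-\eta^2+o(1)}$. Since $(1-\eta)^2+\eta^2<1$ and $|B|\ge m/\log m$, w.h.p. some $k\in B$ satisfies (15).

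We transfer (15) from $\hat x$ to $x^*$ using Lemma 8 with $\xi=x^*-\hat x$. By Lemma 7, the constant $v$ can be taken arbitrarily small. With $t=2$, a union bound shows that w.h.p.

- $\sum_j\xi_j(G(a_{kj})-EG)=o(\Gamma)$ for every $k\in B$, and
- $U_k\cdot\xi=o(\Gamma)$ for every slack $k\in B$.

Take a row satisfying (15). If it were slack, we would have $Z_k(f)\le-(\eta/\sqrt{12}-o(1))\Gamma$, contradicting (11). So $s_k=0$. Moreover, $Z_k(G)\le-(1-\eta-o(1))\,\Gamma\,\mathrm{sd}(G)$. By (14),

$$\Delta_k(g)\le\Gamma T\big(\eta\,\mathrm{ind}(g)-\epsilon+o(1)\big),$$

which is negative when $\eta$ is small. ∎

**Proof of Theorem 1.** We have $\theta^*=\kappa\Gamma$ and $\sqrt{4b/(4-b)}\;\theta^*=\Gamma/\sqrt{12}$. Parts a and c follow from Lemma 3 and Theorem 10a, with $\iota=\kappa$ and $\iota=1/\sqrt{12}$ respectively. For part b, use Lemma 3b to choose $\alpha$ with $\mathrm{ind}(g^\alpha)\ge(1-\epsilon/2)\kappa$, and apply Theorem 10b. ∎

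Theorem 1 is unchanged if the bounds $0\le z_k\le1$ on the basic variables are added to (3). Lemma 9 with $F(a)=a$ shows that w.h.p. $z_k=1-b+o(1)$ at $x^*$ for every $k$, so these bounds are inactive.

As $\alpha$ decreases to $b/2$, the two-step MIR inequality converges to the MIR inequality [10, Lemma 4]. By Lemma 3, this is also where its index approaches the supremum over all group functions. The index measures when a cut is violated, and not by how much. Cuts close to the MIR cut are thus the most sensitive test in this model, although their violation is small.

Our tableaus are dense and have independent entries, so the theorem makes no prediction for a particular benchmark problem. The perturbation of the costs is used in (9), and we do not know whether the same constant holds when all costs equal 1 exactly.
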